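# Learning deep networks of proportional width from a warm start: state evolution and the threshold for iterative algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inference of all the weight matrices of a deep nonlinear network from examples. The depth is fixed, the weights and inputs are Gaussian, all widths including that of the output are proportional to $N$, and there are $\pi N$ examples. As in blind matrix calibration, the learner also holds a noisy copy of the weights, with squared correlation $1/(1+\eta)$ to the truth. We consider algorithms made of a fixed number of entrywise Lipschitz maps and spectrally clipped matrix products. We prove a state evolution for all of them. The smallest error they can reach is given by a recursion on $2\times2$ matrices and is approached by a message passing algorithm. We then show that, for large $\eta$, the critical number of examples is of order $\eta^{k-1}N$, with $k=2$ for activations such as the centered ReLU and $k=3$ for odd activations such as tanh. Well above this scale, every layer is recovered in time $O(N^3)$, with an error proportional to the output noise. Well below it, no algorithm of the class does appreciably better than the best linear predictor. Exhaustive search predicts well from $O(N)$ examples without any warm start.

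## I. Introduction

This paper is about recovering the weights of a deep network from input–output pairs, when all layers are wide and the number of examples is proportional to the width. Each layer multiplies an unknown weight matrix by a matrix of hidden activities. The task is therefore a chain of matrix factorization problems of extensive rank, coupled through a nonlinearity.

Kabashima, Krzakala, Mézard, Sakata and Zdeborová [1] studied a single factorization as a model of representation learning. They predicted that message passing can find order $N^2$ unknowns from order $N$ samples. Their blind calibration problem has a parameter $\eta$ that interpolates between a known matrix and an unknown one, and they predicted that the algorithmic threshold stays finite as $\eta\to\infty$. Their equations were later found to neglect correlations that matter at extensive rank [2].

We ask their questions for networks of any fixed depth. What is the right message passing algorithm? What error does it reach? How does its threshold depend on $\eta$? We find that $O(N)$ examples suffice for every finite $\eta$, and that the threshold diverges as a power of $\eta$.

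### A. Statement of the problem

Fix a depth $L\ge2$. The widths $n_0,\dots,n_L$ and the number of examples $P$ satisfy $n_l/N\to\alpha_l>0$ and $P/N\to\pi>0$. The inputs form an $n_0\times P$ matrix $X$, and the weight matrix $W_l$ is $n_l\times n_{l-1}$. The network computes

$$H_0=X,\qquad Z_l=\frac{W_lH_{l-1}}{\sqrt{n_{l-1}}},\qquad H_l=\sigma(Z_l),$$

where $\sigma$ acts entrywise. The learner observes $X$ together with

$$Y=Z_L+\sqrt\Delta\,\Xi,\qquad W_l'=\frac{W_l+\sqrt\eta\,\Xi_l}{\sqrt{1+\eta}}\quad(1\le l\le L).$$

The value $\eta=\infty$ means that there is no warm start. The learner also sees $N$ test inputs $X^\circ$, whose preactivations are denoted by $Z_l^\circ$. All entries of $X,X^\circ,W_l,\Xi,\Xi_l$ are independent standard Gaussians.

The targets are $W_1,\dots,W_L$ and the test output $Z_L^\circ$. The *error* of an estimate is the limit, as $N\to\infty$, of its expected squared error per entry. The zero estimate has error 1.

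Let $z$ be a standard Gaussian and let $h_j$ be the orthonormal Hermite polynomials. Throughout, $\sigma$ is Lipschitz and nonlinear, with $\mathbb E\sigma(z)=0$ and $\mathbb E\sigma(z)^2=1$. We write

$$\sigma(z)=\mu z+\nu\,G(z),\qquad \mu=\mathbb E\,z\sigma(z),\qquad \nu=\sqrt{1-\mu^2}>0 .$$

The pair $\theta=(z,G(z))$ is centered with identity covariance.

### B. Iterative algorithms

Each index set has a *type*. There is one type for each layer, a type $*$ for training examples and a type $\circ$ for test examples. An algorithm may add finitely many auxiliary types of size proportional to $N$, such as the hidden layers of a student network. Different types are never identified.

The *shape* of a matrix is the pair formed by its row and column types, which must be distinct. Entries are of order one, and each matrix product is divided by the square root of its inner dimension. We write $[A]_R$ for $A$ with its singular values capped at $R\sqrt N$.

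An **iterative algorithm** starts from the observations and finitely many independent standard Gaussian matrices, called seeds. It performs a finite sequence of steps of three kinds:

1. Transpose a matrix.
2. Apply a Lipschitz function entrywise to several matrices of the same shape, and subtract the average entry of the result.
3. Form a product $[A_1]_R\cdots[A_r]_R$ with matching inner types. Types may repeat along the product.

The sequence, the functions and the levels $R$ do not depend on $N$, so the cost is $O(N^3)$ arithmetic operations. The class contains spectral methods, full-batch gradient methods and bilinear message passing with scalar variances, once their entrywise maps are truncated and centered and their factors are clipped. We write $\mathrm{MSE}^*(V)$ for the infimum of the error on a target $V$ over all iterative algorithms.

### C. Statement of the main results

A *site* is a shape $x=(l,*)$ or $(l,\circ)$ with $1\le l\le L-1$. Let $Z_x$ be the preactivation at $x$, and put $G_x=G(Z_x)$ and $\theta_x=(Z_x,G_x)$. The answer involves two simpler problems.

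**The scalar problem.** For a $2\times2$ matrix $K\succeq0$, observe $K^{1/2}\theta+\xi$ with $\xi$ a standard Gaussian vector. Let $\mathcal E_\sigma(K)$ be the expected posterior covariance of $\theta$.

**The linear surrogate.** Replace each $\sigma(Z_x)$ by $\mu Z_x+\nu G_x$, where $G_x$ is now an independent standard Gaussian matrix. Keep all the observations. Given $2\times2$ matrices $\Lambda_x\succeq0$, also observe $\Lambda_x^{1/2}\theta_x$ plus standard Gaussian noise, entry by entry, at every site.

A *polynomial estimator* is a fixed linear combination of products of the observed matrices and their transposes. Let $e_V(\Lambda)$ be the infimum of the error on $V$ over polynomial estimators in the surrogate. This is a linear least squares problem whose coefficients are weighted counts of non-crossing pairings. In particular,

$$c^{\mathsf T}\mathcal E_x(\Lambda)\,c=e_{c_1Z_x+c_2G_x}(\Lambda)$$

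defines a $2\times2$ matrix $\mathcal E_x(\Lambda)$.

**Theorem 1 (optimal error).** *Let $\Delta>0$ and $0<\eta\le\infty$. Starting from $\Lambda^0=0$, the recursion*

$$K_x^t=\mathcal E_x(\Lambda^t)^{-1}-I-\Lambda_x^t,\qquad \Lambda_x^{t+1}=\mathcal E_\sigma(K_x^t)^{-1}-I-K_x^t \tag{1}$$

*defines positive semidefinite matrices. For each target $V\in\{W_1,\dots,W_L,Z_L^\circ\}$,*

$$\mathrm{MSE}^*(V)=\lim_{t\to\infty}e_V(\Lambda^t).$$

Section III C gives an algorithm that approaches this value.

For the phase diagram we assume that $\mu\ne0$ and that one of the following holds:

* $\mathbb E\,\sigma(z)h_2(z)\neq0$. We then put $k=2$. The centered and normalized ReLU is an example.
* $\sigma$ is odd and $\mathbb E\,\sigma(z)h_3(z)\ne0$. We then put $k=3$. The normalized tanh is an example.

**Theorem 2 (threshold).** *Under these assumptions there are $c,C>0$, depending only on $\sigma$, $L$ and the $\alpha_l$, such that for $0\le\Delta\le1$:*

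*(i) If $1\le\pi\le c\,\eta^{k-1}$, then for every $l$*

$$\mathrm{MSE}^*(W_l)\ge1-\frac C\eta,\qquad \mathrm{MSE}^*(Z_L^\circ)\ge1-\mu^{2(L-1)}-\frac C{\eta^{k}} .$$

*(ii) If $\pi\ge C(1+\eta)^{k-1}$, then for every $l$*

$$\mathrm{MSE}^*(W_l)\le\frac{C\Delta}\pi,\qquad \mathrm{MSE}^*(Z_L^\circ)\le\frac{C\Delta}{\pi}.$$

The quantity $1-\mu^{2(L-1)}$ is the error of the linear part of the true network. So in regime (i) almost nothing nonlinear is learned, and for $\eta=\infty$ this regime contains every finite $\pi\ge1$.

In regime (ii), noiseless data give every layer to any prescribed accuracy. The order $\Delta/\pi$ is optimal for $\eta\ge1$, since estimating $W_L$ is a linear regression even when $H_{L-1}$ is revealed.

The failure in (i) is not caused by a lack of information, as a standard covering argument shows.

**Proposition 3.** *Let $\Delta\le1$ and $\eta=\infty$. For every $\varepsilon>0$ and all sufficiently large $\pi$, least squares over networks with bounded operator norms has test error at most $\varepsilon$ for large $N$.*

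### D. Related work and positioning

Message passing for one factorization was derived heuristically in [1,3], and for several layers in [4,5]. The evidence that these single-layer equations are not exact, and that a Gaussian-equivalent phase exists, is in [2,6]. He et al. [7] alternate spectral and entrywise denoisers for one matrix of extensive rank, under a Gaussian equivalence conjecture. When the weights are *known*, inference of the hidden activities has a rigorous state evolution [8].

For wide networks with a scalar output and $O(N)$ examples, Bayes-optimal learning reduces to a linear model [9,10]. Feature learning with order $N^2$ scalar labels has been analyzed by the replica method [11]. Precise thresholds have been derived for finitely many teacher features [12]. Two-layer networks with many outputs can be learned from polynomially many examples [13]. We know of no earlier result that recovers all layers of a deep network of proportional width from $O(N)$ examples and an arbitrarily weak constant correlation, or that identifies the optimal iterative algorithm for this problem.

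Several ingredients come from earlier work.

* The subtraction of messages in (1) is that of expectation propagation and orthogonal or vector AMP [14].
* Optimality among first-order methods was proved for vector problems in [15], and diagram bases for vector iterations were developed in [16].
* The replacement of a nonlinearity by a linear term plus noise is known for spectra of random features [17].
* The separator count in Lemma 5 comes from the theory of graph matrices [18].
* The role of $k$ resembles that of the information exponent [19].

Section II constructs the limit of every iterative algorithm. Section III proves Theorem 1. Section IV proves Theorem 2 and Proposition 3.

## II. A calculus for matrix iterations

We construct one Hilbert space that has two descriptions. Entrywise maps are simple in the first, and matrix products are simple in the second.

### A. Diagrams

The *base matrices* are $X,X^\circ,W_l,\Xi,\Xi_l$ and the seeds. For indices $i,j$ of different types, let $\beta_{ij}$ be the vector of base entries at that position.

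A diagram is a graph with typed vertices and two roots of distinct types. Each edge $e$ carries a nonconstant orthonormal Hermite monomial $h_e$ in the base variables of its shape. Diagrams are of two kinds, defined recursively:

* A **chain** consists of at least two blocks joined in series.
* A **block** is a single edge, or at least two parts joined in parallel. At most one part is an edge and the others are chains.

Two properties follow by induction. The non-root vertices of a chain span a connected graph and meet every edge. A block stays connected when one root is deleted, and no non-root vertex separates its roots.

To a diagram $\gamma$ we attach the matrix

$$D_\gamma(i,j)=\Big(|\mathrm{Aut}\,\gamma|\prod_{v\text{ non-root}}n_v\Big)^{-1/2}\sum_\phi\ \prod_{e=\{u,v\}}h_e(\beta_{\phi(u)\phi(v)}).$$

Here $n_v$ is the size of the type of $v$, and automorphisms fix the roots. The sum is over injective, type-preserving labelings $\phi$ that send the roots to $i$ and $j$.

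For each shape, let $\mathcal H$ be the Hilbert space with the diagrams as orthonormal basis. Then $\mathcal H=\mathcal B\oplus\mathcal S$, where $\mathcal B$ is spanned by blocks and $\mathcal S$ by chains. We leave the shape out of the notation. A subspace means one subspace for each shape, compatible with transposition.

### B. Entries

**Lemma 4.** *At a fixed position $(i,j)$, the base entries and the entries of distinct chains converge in moments to independent standard Gaussians. If a block has root edge $h$ (put $h=1$ if there is none) and contains the chain $\gamma$ as a parallel part $m_\gamma$ times, its entry is*

$$h(\beta_{ij})\prod_\gamma h_{m_\gamma}(D_\gamma(i,j))+o_{L^2}(1).$$

*Proof.* Expand a mixed moment of diagram entries, and split every diagram into its root edge and its parallel chains. The root edges are independent of everything else. A term vanishes unless each pair of indices used by an edge of one chain is also used by another chain. Hence every non-root index occurs at least twice.

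If there are $v$ non-root vertices in total, the normalization is of order $N^{-v/2}$. So only labelings in which each index occurs exactly twice survive. When two chains share an index, they must then share all edges at that index. By connectivity they have the same image, and by orthonormality their edge labels agree.

The limit therefore counts pairings of isomorphic chains. Injectivity forbids pairs inside one diagram. This is Wick's formula for products of Hermite monomials, which gives the first claim. Applied to the squared difference, it gives the second. ∎

This yields the **commutative picture**. For each shape, take one standard Gaussian for every base matrix and one for every chain, all independent. The diagrams are exactly the nonconstant Hermite monomials in these variables. Thus $\mathcal H$ is the space of their centered square-integrable functions. The subspace $\mathcal S$ is Gaussian, while $\mathcal B$ is spanned by the base variables and all Wiener chaoses of order at least two.

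### C. Traces

**Lemma 5.** *Consider the expected normalized trace of a product of matrices $D_\gamma/\sqrt N$, and cut each chain into its blocks. The limit is a sum over non-crossing pairings of the blocks. Each block is paired with its mirror image, and no pair lies within one chain. Each pairing has the weight it would have if the blocks were independent standard Gaussian matrices.*

*Proof.* We have a cyclic sequence of $r$ blocks with $v$ non-root vertices in total. The normalization is of order $N^{-1-r/2-v/2}$. In a nonzero term, every edge, and hence every index, occurs in at least two blocks.

Let $S_j$ be the set of indices of block $j$ that occur in both an earlier and a later block. Counting first and last occurrences shows that the number of distinct indices is

$$\tfrac12\Big(v+2r-\sum_j|S_j|\Big).$$

Let $1<j<r$. The left root of block $j$ occurs earlier, its right root occurs later, and each of its edges occurs earlier or later. So every path between its roots meets $S_j$. The number of indices is thus at most $1+r/2+v/2$.

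Only labelings with equality survive. For these, each $S_j$ with $1<j<r$ is a single vertex that meets every path between the roots, and hence is a root. The same holds after any rotation or reflection of the cyclic order.

For $r=2$, the two blocks must be mirror images. Let $r\ge3$. Call block $j$ rising if $j=1$ or $S_j$ is its left root, and falling if $j=r$ or $S_j$ is its right root. Some rising block $j$ is followed by a falling one. Their common root $i$ occurs in no other block.

Consider the indices that occur in block $j$, in block $j+1$ and in some third block. Starting the order at $j$ shows that this set is one root of block $j+1$. Starting at $j+1$ and going backwards shows that it is one root of block $j$. It is not $i$. So the two outer roots carry the same index $i'$, and no other index shared by the two blocks occurs elsewhere.

Every edge at such an index belongs to both blocks. A block with $i'$ deleted is connected, so, starting from $i$, we find that the two blocks are mirror images. Deleting them leaves a labeling that again attains the bound. By induction we obtain a non-crossing pairing.

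Conversely, each such pairing attains the bound when it has no further coincidences of indices. Its paired blocks form a tree, and the sum over the non-root vertices of each pair cancels the normalization of that pair. A chain is a walk in this tree. It is labeled injectively exactly when it contains no pair. ∎

These are the limiting moments of rectangular Gaussian matrices and their Wick products. They are realized by bounded operators in a tracial von Neumann algebra with one projection for each type [20]. The space $\mathcal H$ is the corresponding corner of its $L^2$ space. This is the **free picture**.

We call the elements of $\mathcal B$ *generators*. Any finite family of generators has the limiting moments of jointly Gaussian matrices with i.i.d. entries, with covariance given by the inner product. The space $\mathcal S$ is spanned by Wick products of at least two generators. Let $\tau$ denote the normalized trace of the relevant type. We will use two consequences of the pairing formula.

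**(W1)** The projection on $\mathcal B$ of a product of generators is

$$\sum_j\tau(x_1\cdots x_{j-1})\,x_j\,\tau(x_{j+1}\cdots x_r),$$

where the sum runs over the factors that have the same shape as the product. Indeed, a pair joining $x_j$ to a test generator separates the factors before $x_j$ from those after it.

**(W2)** Let $y_1,y_2,\dots$ be polynomials in a space of generators $\mathcal B_1$, and let $\mathcal J\subset\mathcal B$ be orthogonal to $\mathcal B_1$. Project a polynomial in the $y_i$ and $\mathcal J$ onto the algebra generated by $\mathcal B_1$. The result is a polynomial in the $y_i$ alone. Indeed, the letters from $\mathcal J$ must pair with each other, and each outermost pair, with everything it encloses, becomes a scalar.

### D. State evolution for every iterative algorithm

Let $\|A\|_N^2$ be the expected mean square of the entries of $A$. We say that $A$ *has limit* $f\in\mathcal H$ if, for every $\varepsilon>0$, there is a finite combination of diagrams $f'$ with $\|f-f'\|<\varepsilon$ and $\limsup_N\|A-D_{f'}\|_N<\varepsilon$. By Lemma 4, distances between such matrices converge to the distances between their limits.

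**Proposition 6.** *Every matrix of the network, and every matrix computed by an iterative algorithm, has a limit. Entrywise steps act on limits in the commutative picture. Clipping and products act in the free picture.*

*Proof. Clipping.* Clipping is the projection onto a convex set, so it is a contraction both at finite $N$ and in the limit. We may therefore assume that $A=D_f$ with $f$ a finite combination. By Lemma 5, the expected singular value distribution converges in moments to a compactly supported law. Approximate the clipping function by an odd polynomial on that support. Lemma 5, applied to the squared difference, shows that a product of diagram matrices has the free product as its limit.

*Products.* Let the factors be clipped. Replace them one after another by $[D_{f_j}]_{R_j}$, where $f_j$ is a finite combination and $R_j$ lies above its limiting spectrum. Choose the accuracy of $f_j$ after $R_1,\dots,R_{j-1}$, so that each replacement has a small effect. The difference $([D_{f_j}]_{R_j}-D_{f_j})/\sqrt N$ tends to zero in every normalized Schatten norm, in expectation. Hölder's inequality removes the clipping, and Lemma 5 concludes.

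*Entrywise maps.* By the Lipschitz property we may assume that the arguments are finite combinations. By Lemma 4, the result is then, up to $o_{L^2}(1)$, a continuous function of polynomial growth of finitely many asymptotically Gaussian variables. Approximate it by a polynomial in Gaussian $L^2$. Convergence of moments transfers the approximation to finite $N$. A matrix that has a limit is close to a clipped matrix, so its average entry tends to zero. Subtracting the average therefore removes exactly the constant term.

*The network.* For large $R$ we have $W_l=[W_l]_R$ outside an event of exponentially small probability. Hence $Z_l$ is close to $[W_l]_R[H_{l-1}]_{R'}$ when $R'$ is large, and we conclude by induction on $l$. ∎

From now on we give a matrix and its limit the same name. By induction on the layer,

$$Z_x\in\mathcal S,\qquad G_x\in\mathcal B,\qquad \|Z_x\|=\|G_x\|=1 .$$

Indeed, $Z_x$ is a sum of products of generators of distinct shapes, and $G_x$ lies in the chaoses of order at least two. So $G_x$ is a function of $Z_x$ in the commutative picture, and an independent Gaussian matrix in the free picture.

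Let $\mathcal D$ be the closure of the set of limits of matrices computed by iterative algorithms. Then

$$\mathrm{MSE}^*(V)=\mathrm{dist}(V,\mathcal D)^2. \tag{2}$$

The linear space $\mathcal D$ is closed under clipping, and under products in which at most one factor is unbounded. Since Lipschitz functions are dense, it is also closed under centered square-integrable entrywise functions.

## III. Optimal message passing

### A. Subspaces as Gaussian channels

Let $\mathcal B_0$ be spanned by the generators $X,X^\circ,W_l,G_x$. Let $\mathcal T$ be spanned by $\mathcal B_0$ and all the preactivations. We decompose

$$\mathcal H=\mathcal T\oplus\mathcal B'\oplus\mathcal S',\qquad \mathcal B'\subset\mathcal B,\quad\mathcal S'\subset\mathcal S .$$

Elements of $\mathcal B'$ are independent noise in the free picture. Elements of $\mathcal S'$ are independent noise in the commutative picture. At a site, $\mathcal T$ has the orthonormal basis $\theta_x$.

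At a site, let $\mathcal U\subset\mathcal T\oplus\mathcal B'$ be closed, with $\mathcal U\cap\mathcal T=0$. The projection of $\mathcal T$ on $\mathcal U$ has a basis

$$c_i^{\mathsf T}\theta_x+\xi_i,\qquad \xi_i\in\mathcal B'\text{ orthonormal},$$

with at most two elements. Its orthogonal complement in $\mathcal U$ lies in $\mathcal B'$ and is orthogonal to the $\xi_i$. We call this complement the *idle part* of $\mathcal U$, and we call $\Lambda=\sum_ic_ic_i^{\mathsf T}$ the *precision* of $\mathcal U$.

The precision $K$ of a closed subspace $\mathcal V\subset\mathcal T\oplus\mathcal S'$ with $\mathcal V\cap\mathcal T=0$ is defined in the same way. Since $\mathcal B'\perp\mathcal S'$, linear regression shows that

$$\text{the projection of }\theta_x\text{ on }\mathcal U+\mathcal V\text{ has error covariance }(I+\Lambda+K)^{-1}. \tag{3}$$

The next lemma keeps all precisions finite.

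**Lemma 7.** *For $\Delta,\eta>0$, the matrices $\mathcal E_\sigma(K)$ and $\mathcal E_x(\Lambda)$ are positive definite.*

*Proof.* In the scalar problem, the posterior of $z$ has a positive density. No nonzero combination of $z$ and $G(z)$ is constant, so $\mathcal E_\sigma(K)\succ0$.

For the surrogate we use the van Trees argument at finite $N$. Fix a unit vector $c$ and an entry $(i,p)$ of a site $x$ in layer $l$. Consider the divergence-free vector field

$$\partial=\frac{c_1}{\sqrt{n_{l-1}}}\sum_j(H_{l-1})_{jp}\frac{\partial}{\partial(W_l)_{ij}}+c_2\frac{\partial}{\partial(G_x)_{ip}} .$$

It satisfies $\mathbb E\,\partial(c^{\mathsf T}\theta_x)_{ip}=1$.

Let $q$ be the joint density of the unknowns and the observations. Along $\partial$, each signal observed in noise has a derivative of expected squared Frobenius norm $O(1)$, because the normalized matrices have operator norms with bounded moments. Hence $\mathbb E(\partial\log q)^2=O(1)$. For any polynomial estimator $f$, integration by parts gives

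$$\mathbb E\big[(c^{\mathsf T}\theta_x-f)_{ip}\,\partial\log q\big]=-1 .$$

Cauchy–Schwarz bounds its error below by a positive constant that does not depend on $f$. ∎

### B. Proof of Theorem 1

Let $\mathcal U^0\subset\mathcal T\oplus\mathcal B'$ be spanned by the observations and the seeds. Define successively:

* $\mathcal A^t$, the closed span of the products of elements of $\mathcal U^t$;
* $\mathcal V^t=\mathcal A^t\cap(\mathcal T\oplus\mathcal S')$;
* $\mathcal C^t$, the centered square-integrable entrywise functions of $\mathcal V^t$ and $\mathcal U^0$;
* $\mathcal U^{t+1}=\mathcal C^t\cap(\mathcal T\oplus\mathcal B')$ at each site.

At a shape that is not a site, $\mathcal V^t+\mathcal U^0$ is a Gaussian space. There we let $\mathcal U^{t+1}$ be the sum of $\mathcal U^0$ and the chaoses of order at least two in $\mathcal C^t$. These chaoses lie in $\mathcal B'$ and are orthogonal to $\mathcal U^0$, so we count them as idle, along with the seeds. All four sequences increase with $t$.

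**Lemma 8.** *We have $\mathcal A^t=\mathcal U^t+\mathcal V^t$ and $\mathcal C^t=\mathcal V^t+\mathcal U^{t+1}$.*

*Proof.* Let $\mathcal N$ be the projection of $\mathcal U^t$ on $\mathcal B'$. It is closed because $\mathcal T$ has finite dimension. Every $f\in\mathcal A^t$ is a limit of polynomials in $\mathcal B_0\oplus\mathcal N$. By (W1), its $\mathcal B'$ component lies in $\mathcal N$. Subtracting an element of $\mathcal U^t$ with the same $\mathcal B'$ component leaves an element of $\mathcal V^t$.

For the second identity at a site, let $\mathcal N'$ be the projection of $\mathcal V^t$ on $\mathcal S'$. Every $f\in\mathcal C^t$ is a function of $Z_x$, of $\mathcal N'$ and of the seeds. Its $\mathcal S'$ component therefore lies in $\mathcal N'$. Subtracting an element of $\mathcal V^t$ with the same $\mathcal S'$ component leaves an element of $\mathcal U^{t+1}$. At the other shapes the identity is the chaos decomposition. ∎

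The lemma gives

$$\mathcal A^t\subset\mathcal C^t\subset\mathcal A^{t+1}.$$

The space $\mathcal A^t$ comes from the von Neumann algebra generated by $\mathcal U^t$, so it is stable under clipped products. The space $\mathcal C^t$ is stable under entrywise steps. Hence the limit of every algorithm lies in some $\mathcal A^t$. Conversely, all these spaces lie in $\mathcal D$ by its closure properties. By (2),

$$\mathrm{MSE}^*(V)=\lim_{t\to\infty}\mathrm{dist}(V,\mathcal A^t)^2. \tag{4}$$

We now show by induction that $\mathcal U^t$ and $\mathcal V^t$ have precisions $\Lambda^t$ and $K^t$. The space $\mathcal U^0$ has precision zero at every site. Suppose that $\mathcal U^t$ has precision $\Lambda^t$.

By (W2), removing the idle parts of $\mathcal U^t$ does not change the projection on $\mathcal A^t$ of any polynomial in $\mathcal B_0$. In the free picture, the remaining elements and $\mathcal B_0$ have exactly the joint moments of the observations and unknowns of the surrogate. Therefore

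$$\mathrm{dist}(V,\mathcal A^t)^2=e_V(\Lambda^t). \tag{5}$$

Lemma 7 now gives $\mathcal V^t\cap\mathcal T=0$ at each site. By Lemma 8 and (3), the precision $K_x^t$ of $\mathcal V^t$ satisfies

$$\mathcal E_x(\Lambda^t)=(I+\Lambda_x^t+K_x^t)^{-1}.$$

In the commutative picture, $\mathcal V^t$ consists of an observation of $\theta_x$ in Gaussian noise with precision $K_x^t$, together with independent Gaussians. The projection on $\mathcal C^t$ is the conditional expectation, so its error covariance is $\mathcal E_\sigma(K_x^t)$. Lemma 7 gives $\mathcal U^{t+1}\cap\mathcal T=0$. Then Lemma 8 and (3) give

$$\mathcal E_\sigma(K_x^t)=(I+K_x^t+\Lambda_x^{t+1})^{-1}.$$

This is the recursion (1). Equations (4) and (5) complete the proof. ∎

### C. The algorithm

The proof shows that only two pairs of matrices need to be kept at each site. They are $A_x^t=\sum_ic_i(c_i^{\mathsf T}\theta_x+\xi_i)$, built from $\mathcal U^t$, and its analogue $B_x^t$, built from $\mathcal V^t$. The projection in (3) equals $(I+\Lambda+K)^{-1}(A+B)$. This gives the following iteration, started from $A^0=0$.

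1. **Matrix step.** Apply the optimal polynomial estimator of the surrogate to the observations and the messages $A^t$. Treat $A_x^t$ as $\Lambda_x^t\theta_x$ plus noise of covariance $\Lambda_x^t$. If the resulting estimate is $\hat\theta_x$, set
$$B_x^t=\mathcal E_x(\Lambda^t)^{-1}\hat\theta_x-A_x^t .$$
2. **Entrywise step.** At each entry, let $\tilde\theta_x$ be the mean of $\theta$ under its law reweighted by $\exp(\theta^{\mathsf T}B_x^t-\frac12\theta^{\mathsf T}K_x^t\theta)$. Set
$$A_x^{t+1}=\mathcal E_\sigma(K_x^t)^{-1}\tilde\theta_x-B_x^t .$$

A final matrix step estimates the target. In the limit space, its error after $t$ rounds is $e_V(\Lambda^t)$. At finite $N$ one uses polynomials of finite degree, clipped factors and Lipschitz approximations of the denoiser. By Proposition 6, these can be chosen so that the error is as close to $e_V(\Lambda^t)$ as desired.

## IV. The phase diagram

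The surrogate network is invariant under a rotation of any hidden layer. Only the warm start and the messages break this symmetry. As a result, a small squared overlap $m$ is mapped to one of order $1/\eta+\pi m^k$. This map has a small fixed point when $\pi$ is below the scale $\eta^{k-1}$, and loses it above that scale. We now prove both halves of this statement.

Throughout this section $\pi\ge1$ and $\Delta\le1$. Constants depend only on $\sigma$, $L$ and the $\alpha_l$.

It suffices to treat $\Delta>0$. Iterative algorithms are Lipschitz in the Frobenius norm, so (i) extends to $\Delta=0$ by continuity. For (ii), an algorithm can add a small noise of its own.

### A. Below the threshold

**Lemma 9.** *Let $\lambda=\max_x\|\Lambda_x\|$. For $V\in\{W_l,Z_x,G_x\}$,*

$$1-e_V(\Lambda)\le C(\eta^{-1}+\pi\lambda).$$

*Moreover, $e_{Z_L^\circ}(\Lambda)\ge1-\mu^{2(L-1)}-C\lambda$.*

*Proof.* It suffices to prove both bounds for the Bayes error of the surrogate at finite $N$.

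Fix a hidden layer $l$ and put $n=n_l$. Let $O$ be a Haar matrix in $SO(n)$. Multiply $W_l$, $W_{l+1}^{\mathsf T}$ and the matrices $Z_x,G_x$ of that layer on the left by $O$. This preserves the law of the surrogate network and changes none of its other matrices.

Reveal everything except $O$. The observations that depend on $O$ take the form $OU$ plus standard Gaussian noise. Here $U$ is formed by placing side by side $W_l/\sqrt\eta$, $W_{l+1}^{\mathsf T}/\sqrt\eta$ and the matrices $\Lambda_x^{1/2}\theta_x$ of the layer. Their mutual information with $O$ is at most $\|U\|_F^2/2$.

Concentration on $SO(n)$ [21] gives

$$\mathbb E\,e^{\langle A,O\rangle}\le e^{C\|A\|_F^2/n}\qquad\text{for every matrix }A .$$

By the variational formula for relative entropy, a law with mean $\bar O$ has relative entropy at least $cn\|\bar O\|_F^2$ with respect to the Haar measure. So the posterior mean satisfies

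$$\mathbb E\big[\|\bar O\|_F^2\mid U\big]\le C\|U\|_F^2/n .$$

Let $V$ be one of the rotated matrices, with $n'$ columns. The variance per entry explained by the observations is at most

$$\frac{\mathbb E\|\bar OV\|_F^2}{nn'}\le C\,\mathbb E\Big[\frac{\|U\|_F^2}{n^2}\cdot\frac{\|V\|_{\rm op}^2}{n'}\Big]\le C(\eta^{-1}+\pi\lambda).$$

Every weight matrix touches a hidden layer, so this proves the first bound.

For the second bound, reveal all weights and all training variables. The unknown part of $Z_L^\circ$ is linear in the Gaussian vector formed by the matrices $G_{(l,\circ)}$. Its variance per entry is

$$\nu^2\sum_{j=0}^{L-2}\mu^{2j}=1-\mu^{2(L-1)}.$$

This vector is observed in unit noise through a linear map $J$. The norm $\|J\|_{\rm op}^2$ is at most $\lambda$ times a polynomial in the operator norms of the normalized weights. The posterior covariance is at least $(1-\|J\|_{\rm op}^2)I$, and taking expectations gives the claim. ∎

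**Lemma 10.** *As $K\to0$, we have $\mathcal E_\sigma(K)^{-1}-I-K=O(\|K\|^k)$.*

*Proof.* Under our assumptions, the moments of $\theta$ up to order $k$ are those of a standard Gaussian vector. Put $J=K^{1/2}$ and $u=J\theta+\xi$. The best linear estimate of $\theta$ is $\ell(u)=(I+K)^{-1}Ju$, and

$$(I+K)^{-1}-\mathcal E_\sigma(K)=\mathrm{Cov}\big(\mathbb E[\theta-\ell(u)\mid u]\big).$$

Define

$$p(u)=\mathbb E_\theta\,e^{u^{\mathsf T}J\theta-|J\theta|^2/2},\qquad q(u)=\mathbb E_\theta\big[(\theta-\ell(u))\,e^{u^{\mathsf T}J\theta-|J\theta|^2/2}\big].$$

The trace of the covariance above is the standard Gaussian integral of $|q|^2/p$. Jensen's inequality gives $p\ge e^{-\mathrm{Tr}K/2}$.

Since $\theta$ is sub-Gaussian, $q$ is a smooth function of $J$ near zero, with values in Gaussian $L^2$. Its Taylor coefficients of degree less than $k$ involve only moments of $\theta$ of order at most $k$. They vanish, because $q=0$ when $\theta$ is Gaussian. Thus $\|q\|^2=O(\|K\|^k)$, and inverting gives the claim. ∎

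*Proof of Theorem 2(i).* For small $c$, the condition $1\le\pi\le c\eta^{k-1}$ forces $\eta$ to be large. Put $\lambda^t=\max_x\|\Lambda_x^t\|$, and suppose that $\lambda^t\le1/(\pi\eta)$. This holds for $t=0$.

Lemma 9 gives $\|I-\mathcal E_x(\Lambda^t)\|\le C/\eta$. Since $0\preceq K_x^t\preceq\mathcal E_x(\Lambda^t)^{-1}-I$, we get $\|K_x^t\|\le C/\eta$. Lemma 10 then gives

$$\lambda^{t+1}\le C\eta^{-k}\le1/(\pi\eta).$$

These bounds therefore hold for all $t$. Theorem 1 and Lemma 9 conclude the proof. ∎

### B. Above the threshold

We construct elements of $\mathcal D$ directly, and we may assume that $\pi$ exceeds a large constant.

In this subsection, a matrix whose two types are layers is divided by the square root of its number of columns. Matrices with a sample index keep entries of order one, and products carry no further normalization. For matrices with a training index, put $[f,g]=fg^{\mathsf T}/P$. The Marchenko–Pastur law gives, for generators $g$ and $g'$,

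$$[g,g']=\langle g,g'\rangle I+O(\pi^{-1/2}\|g\|\|g'\|)\quad\text{in operator norm}. \tag{6}$$

The first term is absent when the shapes differ.

Write $G_l=G_{(l,*)}$ and $G_0=X$. Put $\nu_0=1$ and $\nu_j=\nu$ for $j\ge1$. Then

$$Z_l=\sum_{j<l}\nu_j\mu^{l-1-j}W_l\cdots W_{j+1}G_j,\qquad Y=\sum_{j<L}M_jG_j+\sqrt\Delta\,\Xi, \tag{7}$$

where $M_j=\nu_j\mu^{L-1-j}W_L\cdots W_{j+1}$. The numbers $b_l=\tau(M_l^{\mathsf T}M_l)$ are positive constants.

For a hidden layer $l$, let $\omega_l$ be the projection of $Z_l$ on $\mathcal D\cap\mathcal S$, and put $m_l=\|\omega_l\|^2$. Let $m_l'$ be the squared norm of the projection of $G_l$ on $\mathcal D\cap(\mathbb RG_l+\mathcal S)$. When $m_l>0$, define

$$w_l=\omega_l/\sqrt{m_l},\qquad g_l=h_k(w_l).$$

Then $g_l\in\mathcal D$ is a unit generator, and

$$\langle g_l,G_l\rangle=a_k\,m_l^{k/2},\qquad a_k=\mathbb E\,G(z)h_k(z)\ne0. \tag{8}$$

We also put $g_0=X$. The next lemma turns information about $G_l$ into information about $Z_l$.

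**Lemma 11.** *Let $u\in\mathcal D$ have the form $u=\beta G_l+v+\varphi(w_l)$ with $v\in\mathcal S$. Let $\psi(w_l)$ be centered and square integrable, with $\psi(w_l)u\in L^2$. Then $\mathcal D$ contains an element $\rho Z_l+\xi$, where $\xi$ is a generator and*

$$\rho=\beta\,\mathbb E[\psi(w_l)G'(Z_l)],\qquad\|\xi\|\le\|\psi(w_l)u\|_{L^2}.$$

*Proof.* Let $\zeta\in\mathcal D$ be $\psi(w_l)u$ minus its mean. We compute its projection on $\mathcal S$.

A function of $w_l$ projects to a multiple of $w_l$. So does $\psi(w_l)v$, because $\psi(w_l)$ is centered. By Gaussian integration by parts, $\psi(w_l)G(Z_l)$ projects to $\mathbb E[\psi(w_l)G'(Z_l)]\,Z_l$ plus a multiple of $w_l$.

Subtract these multiples of $w_l\in\mathcal D$, and let $\xi$ be the projection of $\zeta$ on $\mathcal B$. ∎

For $\psi=h_{k-1}$, the expectation in the lemma equals $\sqrt k\,a_k\,m_l^{(k-1)/2}$.

**Step 1: every hidden layer reaches a constant overlap.** We show by induction on $l$ that $m_l\ge c$. Put $g=g_{l-1}$. By (8) and the induction hypothesis, $|\langle g,G_{l-1}\rangle|\ge c$. Let $s=1/(1+\eta)$.

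*The initial overlaps.* The element $W_l'g\in\mathcal D\cap\mathcal S$ has norm one, and

$$\langle W_l'g,Z_l\rangle=\sqrt s\,\nu_{l-1}\langle g,G_{l-1}\rangle .$$

Next, take $u=W_l'[g,Y]Y\in\mathcal D$, which has norm at most $C$. The only generator of shape $(l,*)$ in its expansion is $G_l$, so (W1) gives $u\in\mathbb RG_l+\mathcal S$. The noise $\Xi_l$ occurs once in $\langle u,G_l\rangle$ and contributes nothing. By (6) and (7),

$$\langle u,G_l\rangle=\sqrt s\,\tau\big(W_l[g,Y][Y,G_l]\big)=\sqrt s\Big(\frac{\mu\nu_{l-1}}{\nu}\,b_l\langle g,G_{l-1}\rangle+O(\pi^{-1/2})\Big).$$

Hence

$$m_l\ge cs,\qquad m_l'\ge cs. \tag{9}$$

*Amplifying $m_l'$.* Take $u=[g_l,Y]Y-\kappa g_l$, with $\kappa=\tau(Y^{\mathsf T}Y/P)=O(1/\pi)$. By (W1), its projection on $\mathcal B$ is $b_l\langle g_l,G_l\rangle G_l$. By (6),

$$\|u\|\le C\big(|\langle g_l,G_l\rangle|+\pi^{-1/2}\big).$$

Together with (8), this gives

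$$m_l'\ge c\min(1,\pi m_l^k). \tag{10}$$

*Amplifying $m_l$.* Take a unit vector $u\in\mathcal D\cap(\mathbb RG_l+\mathcal S)$ with $\langle u,G_l\rangle^2=m_l'$. Its fourth moment in the commutative picture is bounded. Lemma 11 with $\psi=h_{k-1}$ gives $\rho Z_l+\xi\in\mathcal D$, where $\|\xi\|\le C$ and $\rho^2=ka_k^2m_l'm_l^{k-1}$. Put

$$f=(\rho Z_l+\xi)\Big(\frac{g^{\mathsf T}g}{P}-\frac{\alpha_{l-1}}\pi\Big)\in\mathcal D .$$

The second factor has trace zero, so (W1) gives $f\in\mathcal S$. The generator $\xi$ is the only one of its shape in $\langle f,Z_l\rangle$, so it contributes nothing. By (6),

$$\langle f,Z_l\rangle=\rho\big(\nu_{l-1}^2\langle g,G_{l-1}\rangle^2+O(\pi^{-1/2})\big),\qquad\|f\|\le C(|\rho|+\pi^{-1/2}).$$

Thus

$$m_l\ge c\min(1,\pi m_l'm_l^{k-1}). \tag{11}$$

Let $r=\min(m_l,m_l')$. By (9)–(11), we have $r\ge cs$ and $r\ge c\min(1,\pi r^k)$. If $\pi\ge Cs^{1-k}$ with $C$ large, then $c\pi r^k>r$. The minimum must therefore equal 1, and so $r\ge c$. This completes the induction.

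**Step 2: the errors contract.** Put

$$\varepsilon_l=\|Z_l-\omega_l\|^2,\qquad\varepsilon=\Delta+\sum_{l=1}^{L-1}\varepsilon_l .$$

Let $\tilde G_j$ be $G(\omega_j)$ with its constant and linear parts removed, and let $\tilde G_0=X$. These are generators in $\mathcal D$. Since $G$ is Lipschitz, $\|G_j-\tilde G_j\|^2\le C\varepsilon_j$.

Let $\Pi_l$ be the $P\times P$ projection onto the span of the rows of $\tilde G_0,\dots,\tilde G_{l-1}$. After normalizing the nonzero $\tilde G_j$, equation (6) shows that their joint Gram matrix is close to the identity. So $\Pi_l$ is a norm limit of polynomials in them, and $\kappa_l=\tau(\Pi_l)\le C/\pi$.

Regress $Y$ on these rows. By (7), the residual is

$$Y(1-\Pi_L)=\Big(\sum_{j=1}^{L-1}M_j(G_j-\tilde G_j)+\sqrt\Delta\,\Xi\Big)(1-\Pi_L).$$

Send it back to layer $l$ by setting $u=[g_l,Y]\,Y(1-\Pi_L)\in\mathcal D$. Then $\|u\|^2\le C\varepsilon$. By (W1), the projection of $u$ on $\mathcal B$ is $\beta G_l$ plus a combination of $g_l$ and $\tilde G_l$, where

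$$\beta=b_l\langle g_l,G_l\rangle(1-\kappa_L).$$

Step 1 gives $|\beta|\ge c$. Both $g_l$ and $\tilde G_l$ are functions of $w_l$, so Lemma 11 applies.

Choose a bounded centered $\psi$ close enough to $h_{k-1}$ in Gaussian $L^2$ that $|\mathbb E\,\psi(w_l)G'(Z_l)|\ge c$. This is possible because $G'$ is bounded and $m_l\ge c$. After dividing by $\rho$, we obtain

$$Z_l+\xi\in\mathcal D,\qquad\xi\in\mathcal B,\qquad\|\xi\|^2\le C\varepsilon .$$

Now put $f=(Z_l+\xi)(\Pi_l-\kappa_l)/(1-\kappa_l)$. By (W1), $f\in\mathcal D\cap\mathcal S$. Moreover,

$$(1-\kappa_l)(f-Z_l)=\xi(\Pi_l-\kappa_l)-Z_l(1-\Pi_l).$$

No generator in $\Pi_l$ has the shape of $\xi$, so the first term has squared norm $\kappa_l(1-\kappa_l)\|\xi\|^2$. In the second term, each $G_j$ in (7) can be replaced by $G_j-\tilde G_j$. Since $\omega_l$ is the point of $\mathcal D\cap\mathcal S$ closest to $Z_l$,

$$\varepsilon_l\le C\Big(\frac\varepsilon\pi+\sum_{1\le j<l}\varepsilon_j\Big).$$

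Induction on $l$ gives $\sum_l\varepsilon_l\le C\varepsilon/\pi$. For $\pi\ge2C$, it follows that

$$\sum_l\varepsilon_l\le2C\Delta/\pi. \tag{12}$$

**Step 3: weights and test error.** Let $\bar W_l$ be the projection of $W_l$ on $\mathcal D$. Clipping it at the operator norm of $W_l$ keeps it in $\mathcal D$ and does not increase its distance to $W_l$. By uniqueness of the projection, $\|\bar W_l\|_{\rm op}\le C$.

Let $\bar H_j$ be $\sigma(\omega_j)$ minus its mean, and put $\bar H_0=X$ and $\omega_L=Y$. With $g=g_{l-1}$, equation (6) gives

$$[H_{l-1},g]=\rho I+O(\pi^{-1/2}),\qquad\rho=\nu_{l-1}\langle G_{l-1},g\rangle,\qquad|\rho|\ge c .$$

Consider

$$W^+=\bar W_l+\rho^{-1}[\omega_l-\bar W_l\bar H_{l-1},\,g]\in\mathcal D .$$

By (12), and by (6) for the output noise when $l=L$,

$$W^+-W_l=(\bar W_l-W_l)\big(I-\rho^{-1}[H_{l-1},g]\big)+O\big(\sqrt{\Delta/\pi}\big),$$

where the remainder is measured in $\mathcal H$. The element $W^+$ cannot be closer to $W_l$ than $\bar W_l$ is. Therefore

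$$\|\bar W_l-W_l\|\le C\pi^{-1/2}\|\bar W_l-W_l\|+C\sqrt{\Delta/\pi},$$

and so $\|\bar W_l-W_l\|^2\le C\Delta/\pi$.

Finally, run the network on $X^\circ$ with the weights $\bar W_l$, centering each activation. All resulting matrices lie in $\mathcal D$, and

$$Z_l^\circ-\bar Z_l^\circ=(W_l-\bar W_l)H_{l-1}^\circ+\bar W_l(H_{l-1}^\circ-\bar H_{l-1}^\circ).$$

In the free picture, $H_{l-1}^\circ/\sqrt N$ and $\bar W_l$ have bounded operator norms. Since $\sigma$ is Lipschitz, induction gives $\|Z_L^\circ-\bar Z_L^\circ\|^2\le C\Delta/\pi$. By (2), this proves Theorem 2(ii). ∎

### C. Exhaustive search

*Proof of Proposition 3.* Restrict to weights with $\|W_l\|_{\rm op}\le R\sqrt N$, in the original normalization. For large $R$, this set contains the true weights outside an event of exponentially small probability. Its networks $f_W$ are $C$-Lipschitz and satisfy $|f_W(0)|\le C\sqrt N$. The set has a $\delta\sqrt N$-net in operator norm with at most $(C/\delta)^{CN^2}$ elements.

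Condition on the true weights, and let $\mathrm{err}(W)$ be the test error of $f_W$. For fixed $W$, Gaussian concentration in $(X,\Xi)$ gives

$$\Big|\frac{\|f_W(X)-Y\|_F}{\sqrt{n_LP}}-\sqrt{\Delta+\mathrm{err}(W)}\Big|\le\delta$$

with probability at least $1-2e^{-c\delta^2NP}$, for large $N$. If $\pi\ge C\delta^{-2}\log(C/\delta)$, this holds on the whole net with probability tending to one. It then holds for every admissible $W$, with $C\delta$ in place of $\delta$.

Comparing the minimizer with the true weights gives $\mathrm{err}\le C\delta$. The exceptional events contribute $o(1)$ to the expected error. ∎

## V. Discussion and conclusions

One part of the picture proposed in [1] carries over to deep networks. From any warm start of constant correlation, message passing learns all layers from $O(N)$ examples, and its error obeys a finite-dimensional state evolution. The other part does not: the threshold grows like $\eta^{k-1}$ instead of staying finite. To first order, an iterative algorithm sees a linear network with noise. The warm start must therefore break a continuous rotation symmetry in each layer, and the nonlinearity reinforces it only at order $k$.

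The results have the following limits.

* The lower bounds concern the class of Section I B. They do not cover a number of steps that grows with $N$, or algorithms that exploit a few very large singular values, such as those created by uncentered activations.
* Theorem 1 is exact, but the surrogate errors are defined by a least squares problem for which we have no closed form.
* Theorem 2 locates the threshold up to constant factors that depend on the depth.
* We have not computed the Bayes-optimal error.

It would be interesting to know whether the limit of (1) is Bayes-optimal whenever the recursion has a unique fixed point. Another question is when the noiseless threshold tends to the counting bound $\sum_l\alpha_l\alpha_{l-1}/\alpha_L$ as $\eta\to0$.
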